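# THE DEPTH OF SPURIOUS ENTROPY MINIMA IN BLIND SOURCE SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to an additive constant, how deep the spurious minima of the output entropy can be. The depth of a direction is the rise in entropy needed to move continuously from it to a source. We consider independent sources of equal finite variance and finite entropy, whose densities are mixtures of at most $N$ unimodal densities. In the deflation approach the depth is always less than $\log(7N)$, whatever the number of sources and the shapes and widths of the modes. For $N\ge2$, depths above $\log(N/2)$ occur already with two sources. For Gaussian modes with a common variance, the supremum over all numbers of sources is exactly $\log N$. The mutual information of the outputs obeys the same logarithmic law over invertible matrices, with an additive constant that depends on the number of sources. Over orthogonal matrices the law fails: seven unimodal sources can have arbitrarily deep spurious minima.

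## 1. INTRODUCTION

In blind source separation (BSS), the entropy of an output of fixed variance is globally minimal at a source [1]. It may also have spurious local minima, at which the output is still a mixture. Pham, Vrins and Verleysen [2] exhibited such minima for two sources with narrow Gaussian modes, and attributed them to multimodality. Detailed proofs and the extension to several sources are in [3, 4].

The converse question is whether sources with few modes are safe. For two Gaussian scale mixtures the entropy is concave in the squared weights [5], which excludes strict spurious minima. However, Luo [6] has recently constructed two identically distributed log-concave variables for which an unequally weighted sum has larger entropy than the equally weighted one. By symmetry, these unimodal sources have a spurious minimum. Multimodality is therefore not necessary for spurious minima to exist. We shall prove that it is necessary for them to be *deep*, and that the number of modes required is exponential in the depth.

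We use the noise-free model $\mathbf X=\mathbf{AS}$ with $\mathbf A$ invertible. Throughout, the $K\ge 2$ sources $S_1,\dots,S_K$ are independent, have the same finite variance, and have probability density functions (pdfs) of finite entropy. An output $\mathbf b^{\mathrm T}\mathbf X$ equals $\mathbf w^{\mathrm T}\mathbf S$ with $\mathbf w=\mathbf A^{\mathrm T}\mathbf b$. The deflation approach minimizes the scale invariant cost

$$C(\mathbf w)=H(\mathbf w^{\mathrm T}\mathbf S)-\log\|\mathbf w\| ,$$

where $H$ is the differential entropy and logarithms are natural. Multiples of the canonical vectors $\mathbf e_j$ are called *non-mixing*, and a local minimum at any other vector is called *spurious*. The *depth* of a unit vector $\mathbf w$ is

$$D(\mathbf w)=\inf_{\Gamma}\ \sup_{\mathbf v\in\Gamma}\ [\,C(\mathbf v)-C(\mathbf w)\,], \tag{1}$$

where $\Gamma$ ranges over the continuous paths on the unit sphere from $\mathbf w$ to a non-mixing vector. Any source is accepted as an endpoint. Barrier heights of this kind govern the behavior of noisy descent methods such as simulated annealing [7].

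A pdf $g$ is *unimodal* if all the sets $\{g>s\}$ are intervals. We say that a pdf *has at most $N$ modes* if it is a mixture of $N$ unimodal pdfs. This includes every piecewise monotone pdf with $N$ peaks, as is seen by cutting it at the troughs. Our main result is that if every source has at most $N$ modes, then

$$D(\mathbf w)<\log(7N)\qquad\text{for all } K \text{ and all } \mathbf w . \tag{2}$$

This cannot be obtained by bounding the oscillation of $C$. For $N$ equiprobable Gaussian modes of vanishing width, that oscillation tends to $(K-1)\log N$. For the unimodal sources of Theorem 4 below, it is unbounded even when only two of them are mixed.

Section 2 establishes the main tool, an inequality for the entropy of a sum in which one term is rescaled. Section 3 combines it with the entropy power inequality of Artstein, Ball, Barthe and Naor [8] to prove (2). Section 4 finds the exact bound in the model of [2] and shows that (2) is sharp up to the constant. Section 5 treats the simultaneous extraction of all the sources.

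## 2. THE ENTROPY INEQUALITY

We write $h$ for discrete entropy, $p_Y$ for the pdf of $Y$, and $\mathrm{KL}$ for the Kullback-Leibler divergence. The following facts are standard [9]. For independent variables, $H(X+Y)\ge H(Y)$. For any pdf $q$, one has Gibbs' inequality $H(Y)\le-\mathrm E\log q(Y)$. For a finite mixture,

$$\sum_n\pi_nH(p_n)\le H\Big(\sum_n\pi_np_n\Big)\le h(\pi)+\sum_n\pi_nH(p_n). \tag{3}$$

If $Y$ is Gaussian, then $H(X+tY)$ increases with $t>0$. If $Y$ is log-concave, the same holds up to a constant. This follows from the submodularity of entropy [10] and the boundedness of $H(Y+tY')-H(Y)$ for $0\le t\le 1$, where $Y'$ is an independent copy of $Y$ [11]. That difference is unbounded among unimodal variables, so another argument is needed. Ours starts from the classical representation of a unimodal pdf as a mixture of uniform ones [12].

**Lemma 1** *Let $X$ and $Y$ be independent with finite variances, and let $Y$ have a pdf of finite entropy. Let $g$ be a unimodal pdf with $\delta=\mathrm{KL}(p_Y\|g)<\infty$. Then, for all $t>0$,*

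$$H(X+tY)\le H(X+Y)+\log(1+|t-1|)+1+\delta+\sqrt{2\delta}. \tag{4}$$

*Proof.* The intervals $\Omega_s=\{g>s\}$ decrease with $s>0$, and their lengths satisfy $\int_0^\infty|\Omega_s|\,ds=1$. Put $c=1+|t-1|$. The set

$$\tilde\Omega_s=\{y+(t-1)y' : y,y'\in\Omega_s\}$$

is an interval of length $c|\Omega_s|$. Define

$$F(z,l)=\int_0^l\mathrm P(z-X\in\Omega_s)\,ds,\qquad f(z)=F(z,\infty),$$

$$\tilde f(z)=\frac1c\int_0^\infty\mathrm P(z-X\in\tilde\Omega_s)\,ds .$$

By Fubini's theorem, $f$ and $\tilde f$ are pdfs.

Let $R$ be uniform on $(0,1)$ and independent of $(X,Y)$. Set $Z=X+Y$ and $L=R\,g(Y)$. Since $\delta<\infty$, we have $0<L<g(Y)$ almost surely. For $s\le L$ we thus have $Y\in\Omega_s$, so that for every real $x$,

$$Z-x\in\Omega_s\quad\Longrightarrow\quad X+tY-x=(Z-x)+(t-1)Y\in\tilde\Omega_s .$$

Integrating in $x$ against the law of $X$, and in $s$ over $(0,L)$, gives $c\tilde f(X+tY)\ge F(Z,L)$. Put $\xi=\log[f(Z)/F(Z,L)]\ge0$. Gibbs' inequality yields

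$$H(X+tY)\le\log c-\mathrm E\log F(Z,L)=\log c+H(Z)+\mathrm{KL}(p_Z\|f)+\mathrm E\,\xi . \tag{5}$$

Let $Q$ be the law of $(X,Y,R)$ obtained by replacing $p_Y$ with $g$. The divergence of the true law from $Q$ is $\delta$. Under $Q$, the pair $(Y,L)$ is uniform on the region below the graph of $g$, so $(Z,L)$ has density $\mathrm P(z-X\in\Omega_l)$. Hence, under $Q$, the variable $Z$ has density $f$, and the conditional distribution function of $L$ given $Z=z$ is the continuous function $F(z,\cdot)/f(z)$. It follows that under $Q$ the variable $e^{-\xi}$ is uniform on $(0,1)$ and independent of $Z$.

If $\delta=0$, then $p_Z=f$ and $\mathrm E\,\xi=1$, which proves (4).

If $\delta>0$, data processing gives $0\le\mathrm{KL}(p_Z\|f)\le\delta$. For $0<\lambda<1$, let $T=\log[p_Z(Z)/f(Z)]+\lambda\xi$. Then $\mathrm E_Q\,e^T=1/(1-\lambda)$, and Jensen's inequality gives $\mathrm E\,T\le\delta+\log\mathrm E_Q\,e^T$. Therefore

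$$\mathrm{KL}(p_Z\|f)+\mathrm E\,\xi\le\frac{\mathrm E\,T}{\lambda}\le\frac{\delta-\log(1-\lambda)}{\lambda}\le\frac\delta\lambda+1+\frac{\lambda}{2(1-\lambda)} .$$

For $\lambda=\sqrt{2\delta}/(1+\sqrt{2\delta})$, the right hand side equals $1+\delta+\sqrt{2\delta}$. Substituting in (5) completes the proof. ∎

The parameter $\delta$ allows us to ignore modes that are only small ripples. Define the *effective number of modes* of $Y$ by

$$N^*(Y)=\inf\ N\exp\big(\delta+\sqrt{2\delta}\big),\qquad\delta=\mathrm{KL}(p_Y\|q),$$

the infimum being over all $N$ and all pdfs $q$ with at most $N$ modes. This number is invariant under affine changes of $Y$. It is at most $N$ when $p_Y$ has at most $N$ modes.

**Corollary 1** *Let $X$ and $Y$ be independent, with finite variances and finite entropies. For $0\le t\le1$,*

$$H(X+tY)\le H(X+Y)+\log[2eN^*(Y)], \tag{6}$$

$$H(tX+Y)\le H(X+Y)+\log[eN^*(Y)]. \tag{7}$$

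*Proof.* The case $t=0$ is clear. Let $q=\sum_{n=1}^N\pi_ng_n$, with $g_n$ unimodal and $\delta=\mathrm{KL}(p_Y\|q)<\infty$. Define probabilities $\pi_n'$ and pdfs $p_n$ by $\pi_n'p_n=p_Y\pi_ng_n/q$, discarding the indices with $\pi_n'=0$. Then $p_Y=\sum_n\pi_n'p_n$. Each $p_n$ is bounded by a multiple of $p_Y$, so it has finite variance and entropy. Moreover,

$$\sum_n\pi_n'\,\mathrm{KL}(p_n\|g_n)=\delta-\sum_n\pi_n'\log\frac{\pi_n'}{\pi_n}\le\delta .$$

Let $Y_n$ have pdf $p_n$ and be independent of $X$. By (3),

$$H(X+tY)\le\log N+\sum_n\pi_n'H(X+tY_n),\qquad\sum_n\pi_n'H(X+Y_n)\le H(X+Y).$$

Apply Lemma 1 to each $Y_n$, use that $\delta+\sqrt{2\delta}$ is concave and increasing, and take the infimum over $q$. For all $t>0$ this gives

$$H(X+tY)\le H(X+Y)+\log[e(1+|t-1|)N^*(Y)].$$

Inequality (6) follows. For (7), write $H(tX+Y)=\log t+H(X+Y/t)$ and apply the same bound with $1/t$ in place of $t$. ∎

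Nothing is assumed about the modes of $X$. This is essential, because $X$ will be a sum of many sources and may have exponentially many modes.

## 3. THE DEFLATION APPROACH

Corollary 1 controls the cost of changing one weight. To obtain a bound independent of $K$, we must prevent these costs from accumulating. We use Theorem 3 of [8]: if $Y_1,\dots,Y_k$, $k\ge2$, are independent and square integrable, then

$$\exp\Big[2H\Big(\sum_{i}Y_i\Big)\Big]\ge\frac1{k-1}\sum_{j=1}^k\exp\Big[2H\Big(\sum_{i\ne j}Y_i\Big)\Big]. \tag{8}$$

**Lemma 2** *For every mixing vector $\mathbf w$, there is an index $j$ with $w_j\ne0$ and $C(\mathbf w-w_j\mathbf e_j)\le C(\mathbf w)$.*

*Proof.* Take $\|\mathbf w\|=1$ and apply (8) to the $k$ nonzero terms $w_iS_i$. It reads

$$e^{2C(\mathbf w)}\ge\sum_{j:\,w_j\ne0}\frac{1-w_j^2}{k-1}\;e^{2C(\mathbf w-w_j\mathbf e_j)},$$

and the coefficients on the right sum to one. ∎

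**Theorem 1** *Let $N_j^*=N^*(S_j)$ and $N^*=\max_jN_j^*$. For every $K$ and every unit vector $\mathbf w$,*

$$D(\mathbf w)\le\log\big(e\sqrt5\,N^*\big). \tag{9}$$

*For $K=2$, one may replace $N^*$ by $\min(N_1^*,N_2^*)$. Moreover, for every $K$ and every $j$ with $w_j\ne0$,*

$$D(\mathbf w)\le\log\big(eN_j^*/|w_j|\big). \tag{10}$$

*Proof.* We may assume that $\mathbf w$ is mixing. Since $C$ is scale invariant, any path avoiding the origin can be normalized to lie on the sphere. Fix $j$ with $w_j\ne0$, and put $Y=w_jS_j$ and $X=\mathbf w^{\mathrm T}\mathbf S-Y$. We use two moves, in each of which $t$ decreases from 1 to 0.

The *removal* of source $j$ is the path $\mathbf w(t)=\mathbf w-(1-t)w_j\mathbf e_j$. Its output is $X+tY$, and $\|\mathbf w(t)\|^2\ge1-w_j^2$. By (6),

$$C(\mathbf w(t))\le C(\mathbf w)+\log\frac{2eN_j^*}{\sqrt{1-w_j^2}} . \tag{11}$$

The *selection* of source $j$ is the path $\mathbf w(t)=t\mathbf w+(1-t)w_j\mathbf e_j$. Its output is $tX+Y$, and $\|\mathbf w(t)\|\ge|w_j|$. By (7),

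$$C(\mathbf w(t))\le C(\mathbf w)+\log\frac{eN_j^*}{|w_j|} . \tag{12}$$

A selection ends at a non-mixing vector, which proves (10).

To prove (9), proceed as follows. If the current unit vector has an entry with $w_j^2\ge1/5$, select source $j$ and stop. Otherwise remove the source given by Lemma 2, normalize, and repeat. The procedure terminates because each removal reduces the number of nonzero entries.

By Lemma 2, every move starts at a cost no larger than the initial one. By (12), the final selection raises the cost by at most $\log(e\sqrt5N^*)$. By (11), so does each removal, since $w_j^2<1/5$ implies $2/\sqrt{1-w_j^2}<\sqrt5$. This proves (9).

If $K=2$, take the index $j$ with the smaller $N_j^*$. Select it if $w_j^2\ge1/5$, and remove it otherwise. Either move ends at a non-mixing vector. ∎

Since $e\sqrt5<7$, we have proved (2). Inequality (10) adds that *every* source that takes a significant part in a deep minimum must be strongly multimodal, since $N_j^*\ge|w_j|\,e^{D(\mathbf w)-1}$.

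The theorem also gives a sufficient condition for trusting an entropy well.

**Corollary 2** *Let $O$ be an open subset of the sphere, and let $\mathbf w\in O$. If $C\ge C(\mathbf w)+\log(7N^*)$ on the boundary of $O$, then $O$ contains a non-mixing vector.*

Indeed, the path constructed above cannot meet that boundary.

As (9) does not involve $K$, it extends to minimum entropy deconvolution [13] with filters of infinite length.

**Corollary 3** *Let $S_j$, $j\in\mathbb Z$, be independent and identically distributed, with zero mean, unit variance and finite entropy. Define $D$ by (1) on the unit sphere of $\ell^2(\mathbb Z)$. Then $D(\mathbf w)\le\log[e\sqrt5\,N^*(S_0)]$ for all $\mathbf w$.*

*Proof.* On this sphere, $C(\mathbf w)=H(\phi)-\mathrm{KL}(p_{\mathbf w^{\mathrm T}\mathbf S}\|\phi)$, where $\phi$ is the standard normal pdf. The output is continuous in $\mathbf w$ in mean square, and the divergence is lower semicontinuous under weak convergence. Hence, given $\varepsilon>0$, we have $C\le C(\mathbf w)+\varepsilon$ on a small spherical cap around $\mathbf w$. Move within this cap to a finitely supported vector, apply Theorem 1, and let $\varepsilon\to0$. ∎

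## 4. THE CASE OF GAUSSIAN MODES

We now take the model of [2, 4], in which $S_j=U_j+\sigma V_j$. The $U_j$ take finitely many values and have the same variance, the $V_j$ are standard normal, and all these variables are independent. In this model the additive constant can be removed.

**Theorem 2** *In the above model, the following statements hold.*

*(i) For all $K$, $\sigma$ and $\mathbf w$, one has $D(\mathbf w)\le\max_jh(U_j)$.*

*(ii) Let the $U_j$ be distributed as a given nonconstant variable $U$, and let $0<\varepsilon<h(U)$. For every sufficiently large $K$, and then every sufficiently small $\sigma$, there is a spurious minimum of depth at least $h(U)-\varepsilon$.*

*(iii) Let the $U_j$ be uniform on $\{1,\dots,N\}$, with $N\ge2$. For every $K\ge2$ and every sufficiently small $\sigma$, there is a spurious minimum of depth greater than $\log(N/2)$.*

*Proof.* With $V$ standard normal and independent of $\mathbf U$, put

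$$G(\mathbf w,s)=H(\mathbf w^{\mathrm T}\mathbf U+sV)-H(sV),$$

so that $C(\mathbf w)=G(\mathbf w,\sigma\|\mathbf w\|)+H(\sigma V)$. The function $G$ is the mutual information between $\mathbf w^{\mathrm T}\mathbf U$ and its noisy version. It is continuous in $\mathbf w$, and nonincreasing in $s$ by data processing. It tends to $h(\mathbf w^{\mathrm T}\mathbf U)$ as $s\to0$ [4, Corollary 1].

For (i), take $j$ from Lemma 2, let $\mathbf w(t)$ be the removal of source $j$, and put $\mathbf w'=\mathbf w(0)$. Conditioning on $U_j$ and using (3) gives $G(\mathbf w(t),s)\le h(U_j)+G(\mathbf w',s)$. Since $\|\mathbf w(t)\|\ge\|\mathbf w'\|$, we obtain

$$C(\mathbf w(t))\le h(U_j)+C(\mathbf w')\le h(U_j)+C(\mathbf w).$$

Repeating this until one source remains proves (i).

For (ii) and (iii), we quantify the jumps of the discrete entropy used in [2, 4]. Two observations are needed.

(a) If $\mathbf v$ is close enough to $\mathbf w$, then two values of $\mathbf U$ that are distinguished by $\mathbf w$ are also distinguished by $\mathbf v$. Hence $h(\mathbf v^{\mathrm T}\mathbf U)=h(\mathbf w^{\mathrm T}\mathbf U)+h(\mathbf v^{\mathrm T}\mathbf U\,|\,\mathbf w^{\mathrm T}\mathbf U)$.

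(b) Suppose that continuous functions $G_\sigma$ on a compact set increase, as $\sigma\downarrow0$, to a limit that is everywhere greater than $c$. Then $G_\sigma>c$ on the whole set for small $\sigma$, because the open sets $\{G_\sigma>c\}$ form an increasing cover.

Let $\Sigma_n=U_1+\dots+U_n$ and $\mathbf w^0=[1\ \cdots\ 1]^{\mathrm T}/\sqrt K$. Define

$$\gamma_K=\inf\big\{h(\mathbf v^{\mathrm T}\mathbf U\,|\,\Sigma_K) : \text{the entries of }\mathbf v\text{ are not all equal}\big\}.$$

Let $B$ be a closed spherical cap around $\mathbf w^0$, so small that (a) applies and all its vectors are mixing. Suppose $0<\gamma<\gamma_K$. By (a) and (b), for small $\sigma$ every $\mathbf v$ on the boundary of $B$ satisfies

$$G(\mathbf v,\sigma)>h(\Sigma_K)+\gamma\ge G(\mathbf w^0,\sigma)+\gamma .$$

A minimizer of $C$ over $B$ is then interior to $B$. It is a spurious minimum of depth at least $\gamma$. It remains to estimate $\gamma_K$.

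Suppose that $n-1\ge1$ entries of $\mathbf v$ are equal and that another entry $v_i$ differs from them. Condition on the variables $U_j$ outside these $n$ indices. Then $\Sigma_K$ and $\mathbf v^{\mathrm T}\mathbf U$ together determine $U_i$, so

$$h(\mathbf v^{\mathrm T}\mathbf U\,|\,\Sigma_K)\ge h(U_1|\Sigma_n). \tag{13}$$

This always applies with $n=2$. In case (iii) it gives

$$\gamma_K\ge2\log N-h(\Sigma_2)\ge\log\frac{N^2}{2N-1}>\log\frac N2 ,$$

which proves (iii).

For (ii), let $U$ take $N$ values. Then $\Sigma_n$ takes at most $(n+1)^N$ values, and

$$n\,h(U_1|\Sigma_n)\ge h(U_1,\dots,U_n|\Sigma_n)\ge n\,h(U)-N\log(n+1).$$

Fix $n$ so that $h(U_1|\Sigma_n)\ge h(U)-\varepsilon/2$. If some value occurs at least $n-1$ times among the entries of $\mathbf v$, then (13) applies.

Otherwise $\mathbf v$ has at least $K/n$ distinct entries. We can then choose $m=\lfloor K/(2n)\rfloor$ disjoint pairs $(i,l)$ with $v_i\ne v_l$. Condition on each unordered pair $\{U_i,U_l\}$ and on all the remaining variables. This fixes $\Sigma_K$. It leaves $\mathbf v^{\mathrm T}\mathbf U$ equal to a constant plus a sum of $M$ nonzero numbers with independent fair signs, where $M$ is the number of pairs with $U_i\ne U_l$.

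By Erdős' inequality [14], such a sum takes any given value with probability at most $2^{-M}\binom{M}{\lfloor M/2\rfloor}\le(M+1)^{-1/2}$. Hence

$$h(\mathbf v^{\mathrm T}\mathbf U\,|\,\Sigma_K)\ge\tfrac12\,\mathrm E\log(M+1).$$

The variable $M$ is binomial with parameters $m$ and $\mathrm P(U_1\ne U_2)>0$, so this bound tends to infinity with $K$, uniformly in $\mathbf v$. Thus $\gamma_K\ge h(U)-\varepsilon/2$ for large $K$, and (ii) follows. ∎

By (i) and (ii), the supremum of the depth in this model, over all $K$, all $\sigma$ and all $U_j$ with at most $N$ values, is exactly $\log N$. By (iii) and Theorem 1, for each fixed $K$ and modes of arbitrary shape, the supremum lies between $\log(N/2)$ and $\log(7N)$.

As an example, one can see explicitly how the number of modes and their overlap combine. Take $K=2$, the sources of (iii) and $\sigma\le1$, and put $m=\min(N,\lfloor1/\sigma\rfloor)$. Then

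$$\log(m/44)\le\sup_{\mathbf w}D(\mathbf w)\le\log(7m). \tag{14}$$

To prove this, note that if an integer valued variable $A$ has all its probabilities at most $p$, then the pdf of $A+sV$ is at most $p\,[1+1/(s\sqrt{2\pi})]$.

For the lower bound, take $\mathbf v=[m\ \ m+1]^{\mathrm T}$. The value of $\mathbf v^{\mathrm T}\mathbf U$ determines $U_2$ modulo $m$, so we may take $p=2/(Nm)$. Since $s=\sigma\|\mathbf v\|\le\sqrt5$,

$$G(\mathbf v,s)\ge\log(Nm/2)-\log\big[\sqrt e\,(1+s\sqrt{2\pi})\big]\ge\log(Nm/22).$$

On the other hand $G(\mathbf w^0,\sigma)\le\log(2N)$. Every path from $\mathbf w^0$ to an axis crosses the direction of $\mathbf v$ or of $[m+1\ \ m]^{\mathrm T}$, which gives the lower bound.

For the upper bound, we have $\mathrm{var}(S_1)\le N^2/3$ and $p_{S_1}\le1.4/(N\sigma)$. By Lemma 2, $C\ge H(S_1)$. Therefore

$$D(\mathbf w)\le\tfrac12\log[2\pi e\,\mathrm{var}(S_1)]-H(S_1)\le\log(3.5/\sigma)\le\log(7\lfloor1/\sigma\rfloor).$$

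Together with (i), this proves (14).

## 5. THE SYMMETRIC APPROACH

To extract all the sources at once, one minimizes the mutual information of the outputs $\mathbf{WS}$,

$$I(\mathbf W)=\sum_{i=1}^KH(\mathbf w_i^{\mathrm T}\mathbf S)-\log|\det\mathbf W|-\sum_{j=1}^KH(S_j),$$

where the $\mathbf w_i^{\mathrm T}$ are the rows of $\mathbf W$. A matrix is non-mixing if it has exactly one nonzero entry in each row and each column. The depth is defined as in (1), using paths of matrices that end at a non-mixing one. The answer depends on which matrices are allowed.

**Theorem 3** *Let $\mathbf W$ range over all invertible matrices. Then every $\mathbf W$ has depth at most $\log(eN^*)+\log K!$. For the sources of Theorem 2(iii), every $K\ge2$ and every sufficiently small $\sigma$, the function $I$ has a spurious minimum of depth greater than $\log(N/2)$.*

*Proof.* We treat the rows in order. Suppose that the first $i-1$ rows are already multiples of distinct canonical vectors. Let $\mathbf w^{\mathrm T}$ be the $i$-th row of the current matrix, and $\mathbf a$ the $i$-th column of its inverse. Replacing $\mathbf w$ by $\mathbf v$ multiplies the determinant by $\mathbf v^{\mathrm T}\mathbf a$.

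The vector $\mathbf a$ is orthogonal to the first $i-1$ rows, so it has at most $k=K-i+1$ nonzero entries. As $\mathbf w^{\mathrm T}\mathbf a=1$, some $j$ satisfies $w_ja_j\ge1/k$. Apply the selection of source $j$ to this row. Along that path,

$$\mathbf w(t)^{\mathrm T}\mathbf a=t+(1-t)w_ja_j\ge1/k ,$$

so the matrix stays invertible. By (7), $I$ rises by at most $\log(eN^*)+\log k$ during the move. At its end, $I$ has risen by at most $\log k$, because $H(w_jS_j)\le H(\mathbf w^{\mathrm T}\mathbf S)$. Only the terms $\log k$ accumulate from row to row, which gives the upper bound.

For the lower bound we may restrict attention to matrices with unit rows, since $I$ is invariant under row scaling. For such matrices,

$$I(\mathbf W)=\sum_iG(\mathbf w_i,\sigma)-\log|\det\mathbf W|+\text{constant}.$$

Let $\mathbf W^0$ have rows $(\mathbf e_1\pm\mathbf e_2)/\sqrt2,\ \mathbf e_3,\dots,\mathbf e_K$. By Hadamard's inequality, $-\log|\det\mathbf W|\ge0$, with equality at $\mathbf W^0$.

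By (a), no row has a smaller discrete entropy near $\mathbf W^0$ than at $\mathbf W^0$. A row that has moved gains at least $\log[N^2/(2N-1)]$. Indeed, if it involves a new source $l$, its gain is at least $h(U_l)=\log N$. Otherwise it is one of the first two rows, and its output now determines $(U_1,U_2)$.

Apply (b) to $\sum_iG(\mathbf w_i,\sigma)$ on the boundary of a small closed neighborhood of $\mathbf W^0$. As in Theorem 2, a minimizer of $I$ over this neighborhood has the required depth. ∎

In practice the observations are often whitened, and $\mathbf W$ is constrained to be orthogonal. The rows can then no longer be moved one at a time, and the number of modes ceases to control the depth.

**Theorem 4** *Let $K=7$. Let each source be an equal mixture of two centered normal distributions, of variances $\sigma^2$ and $2-\sigma^2$, so that it is symmetric and unimodal with unit variance. Restrict $I$, and the paths defining the depth, to orthogonal matrices. There is a constant $c$ such that, for all small $\sigma$, $I$ has a spurious minimum of depth at least $\frac1{32}\log(1/\sigma)-c$.*

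*Proof.* We use the classical weighing matrix of order 7 and weight 4 [15]. Indices are taken modulo 7. Let $\mathbf W^0$ be the circulant matrix with first row

$$\tfrac12\,[-1\ \ 1\ \ 1\ \ 0\ \ 1\ \ 0\ \ 0].$$

Thus $W^0_{i,i+d}\ne0$ exactly for $d\in\{0,1,2,4\}$. For $s\in\{1,2,4\}$, the supports of rows $i$ and $i+s$ meet exactly in columns $i+s$ and $i+2s$. The supports of these two columns meet exactly in these two rows. Every pair of rows is of this form and has inner product $(-1+1)/4$, so $\mathbf W^0$ is orthogonal.

We first show that the zero pattern is rigid. Let $\mathbf W$ be orthogonal with the same support as $\mathbf W^0$, and put $x_d(i)=|W_{i,i+d}|$. The orthogonality of the two rows and of the two columns just described gives

$$x_s(i)\,x_0(i+s)=x_{2s}(i)\,x_s(i+s),\qquad x_s(i)\,x_{2s}(i)=x_0(i+s)\,x_s(i+s).$$

Hence $x_s(i)=x_s(i+s)$ and $x_{2s}(i)=x_0(i+s)$. The first relation shows that $x_1$, $x_2$ and $x_4$ are constant. The second shows that they all equal $x_0$. All nonzero entries of $\mathbf W$ therefore have modulus $1/2$.

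Let $B$ be the set of orthogonal matrices with $\max_{i,j}|W_{ij}-W_{ij}^0|\le1/4$, and let $B'$ be the subset on which equality holds. In $B$, the 28 entries on the support of $\mathbf W^0$ keep their signs and have modulus at least $1/4$. By rigidity, the other 21 entries vanish simultaneously only at $\mathbf W^0$. By compactness, there is $\eta\in(0,1/4]$ such that every matrix in $B'$ has one of these 21 entries of modulus at least $\eta$.

Now let $\sigma<1$ and write $S_j=\tau_jV_j$, where $\tau_j^2$ equals $\sigma^2$ or $2-\sigma^2$ with equal probabilities. For a unit vector $\mathbf w$, put $\Lambda(\mathbf w)=\frac12\mathrm E\log\sum_jw_j^2\tau_j^2$. By (3),

$$0\le H(\mathbf w^{\mathrm T}\mathbf S)-H(\phi)-\Lambda(\mathbf w)\le7\log2 .$$

The sum $\sum_jw_j^2\tau_j^2$ always lies in $[\sigma^2,2]$. For a row of $\mathbf W^0$ it equals $\sigma^2$ with probability $1/16$, so $\Lambda\le\frac1{16}\log\sigma+\frac12\log2$. If $\mathbf w$ has $k$ entries of modulus at least $\eta$, the sum is at least $\eta^2$ outside an event of probability $2^{-k}$, so $\Lambda(\mathbf w)\ge2^{-k}\log\sigma+\log\eta$.

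For $\mathbf W\in B'$, we may take $k=5$ in one row and $k=4$ in the six others. Therefore

$$I(\mathbf W)-I(\mathbf W^0)\ge\tfrac1{32}\log(1/\sigma)-c\qquad\text{on } B',$$

with $c$ independent of $\sigma$. For small $\sigma$, a minimizer of the continuous function $I$ over $B$ lies outside $B'$, so it is a spurious local minimum. Every orthogonal path from it to a non-mixing matrix crosses $B'$. ∎

For the same seven sources, Theorem 3 bounds every depth by $1+\log7!<10$ once the orthogonality constraint is lifted. The unbounded depth is thus created by the constraint.

## 6. CONCLUSION

For independent sources of equal finite variance and finite entropy, the number of modes limits the depth of spurious minima in the deflation approach. With at most $N$ modes per source, the largest possible depth is $\log N$ up to an absolute constant, for any number of sources. The Gaussian mode examples of [2] are therefore extremal up to that constant. For a fixed number of sources, the same law holds for the mutual information over invertible matrices. Over orthogonal matrices there is no such bound, even for unimodal sources.

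These results concern the exact cost functions. The escape paths are described in the coordinates of the sources, so they do not by themselves form a blind algorithm. The constant $e\sqrt5$ is not claimed to be optimal, although the example of [6] shows that it cannot be replaced by 1. We do not know whether the term $\log K!$ in Theorem 3 can be replaced by an absolute constant.
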